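# The Minimax Cost of Label Noise for Relative Estimation of Per-Class Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**—Discriminant analysis with noisy labels relies on estimated class means and on the inverse of an estimated within-class covariance. Existing root-$n$ guarantees for these statistics bound the absolute error and grow with the radius of the whole dataset. We determine how far they can be improved when error is measured relative to the within-class covariance. We assume a known nonsingular transition matrix, bounded standardized moments of order $q\ge4$ with a bound above the Gaussian value, and a sample size $n$ at least a constant multiple of the dimension $d$. We prove upper and lower bounds that match in $n$, $d$, the noise level $\eta$ and the spread of the classes. The constants depend on the moment assumption, the class priors and the conditioning of the transition matrix. For bounded kurtosis and unrestricted spread, the minimax relative error of the pooled covariance and of its inverse has order
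$$\sqrt{d/n}+(\eta/n)^{1/4}+(\eta d/n)^{3/8},$$
whereas clean labels give $\sqrt{d/n}$. The estimator attaining this rate is not computationally efficient. We also show that, when every observed label has at least two possible sources, no function of the noisy per-class counts, means and second moments is uniformly consistent, even for univariate Gaussian classes.

**Index Terms**—Label noise, statistic estimation, minimax lower bound, precision matrix.

## 1 Introduction

A generative classifier can be built from a few statistics of each class. When the training labels are noisy, these statistics must be recovered from groups of examples that mix several classes. Luo et al. [1] proposed Per-Class Statistic Estimation (PCSE) for this task. It takes linear combinations of the noisy per-class moments and needs no selection of individual examples. For features of norm at most $\overline X$, their error bounds for the $s$-th moments scale as $\overline X^{\,s}/\sqrt n$.

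The resulting classifier inverts the pooled covariance, so the relevant error is relative to that matrix. The radius $\overline X$ can be much larger than the within-class scale, especially when the classes are well clustered. The error of the precision matrix is measured experimentally in [1], but is not bounded there.

With clean labels and bounded kurtosis, relative error $\sqrt{d/n}$ is attainable wherever the classes lie. A known transition matrix gives an unbiased estimator of every class-conditional expectation, so one might expect the same rate under label noise. We show that this is false and find the true rates. Table 1 gives the case of bounded kurtosis.

**TABLE 1.** Minimax errors for $q=4$ and unrestricted spread. Add $\sqrt{d/n}$ to every entry.

| Error relative to | Mean | Covariance or precision |
|---|---|---|
| the class's own covariance | $(\eta d/n)^{3/8}$ | $(\eta d/n)^{1/4}$ |
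| the pooled covariance | $(\eta/n)^{3/8}$ | $(\eta/n)^{1/4}+(\eta d/n)^{3/8}$ |

The obstruction is that the tail of one class can lie inside the bulk of another. There it is masked by fluctuations in the number and positions of the mislabeled examples.

Under the assumptions of Section 3, the contributions are as follows.

- We prove lower bounds for all estimators, for every nonsingular transition matrix and every $q\ge4$. They show that the error must grow with the spread of the classes until explicit saturation points.
- We attain these bounds without logarithmic losses. The estimator replaces the square function by one that is flat near the centers of the other classes.
- We give a Gaussian example in which the summaries used by PCSE cannot determine the variance, although the individual examples can.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 describes the estimator, Section 5 states the results, and Section 6 concludes. All proofs are in the supplementary material.

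## 2 Related Work

### 2.1 Statistic Estimation by Linear Correction

Unbiased correction by the inverse transition matrix is well established [4], [5], and a similar inversion recovers class means from label proportions [6]. NESC [3] estimates binary per-class moments in this way, and PCSE [1] addresses several classes. We use the same inverse-matrix weights as [4], [5]. Other work studies the classification risk of uncorrected discriminant analysis [10] and minimax classification with unknown noise rates [11]. In our setting the slowdown occurs with known noise rates.

### 2.2 Statistic Estimation by Outlier Removal

RoG [2] treats mislabeled examples as outliers. Oliveira and Rico [7] and Abdalla and Zhivotovskiy [8] obtained optimal covariance estimators under $q$ moments and an $\eta$-fraction of arbitrary outliers. Their bounds contain the term $\eta^{1-2/q}$, which does not vanish as $n$ grows.

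The closest upper bound is due to Zhu, Jiao and Steinhardt [9, Theorem 3.4]. They convert accuracy on halfspaces into relative accuracy of the mean and covariance. Applied to the reweighted sample, their argument gives $(d/n)^{3/8}$ and $(d/n)^{1/4}$ under bounded kurtosis. The upper bounds in the first row of Table 1, for fixed $\eta$, are therefore essentially theirs.

The new results are the lower bounds, the faster pooled rates, and the sharp dependence on noise level and spread. Our pilot estimator follows their halfspace idea. Truncation and the planting of a small distant mass are standard devices in robust statistics.

## 3 Preliminaries

There are $C\ge2$ classes with priors $\pi_k\ge\pi_{\min}>0$. Class $k$ has distribution $P_k$ on $\mathbb R^d$, with mean $\mu_k$ and covariance $\Sigma_k\succ0$. The pooled covariance is $\Sigma=\sum_k\pi_k\Sigma_k$. We observe $n$ independent copies of $(X,\widetilde Y)$, where
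$$\Pr(\widetilde Y=j\mid Y=k,X)=T_{kj}.$$

We write $\delta=d/n$ and $a\wedge b=\min(a,b)$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|T^{-1}\|_1$ is the largest absolute column sum. The mean and standard deviation of $f$ under $P_k$ are $P_kf$ and $\mathrm{sd}_k(f)$. The $L_q$ norm of a standard normal variable is $\gamma_q$.

**Assumption 1.** *The matrix $T$ is known and nonsingular, with $\|T^{-1}\|_1\le B$.*

**Assumption 2.** *For given $q\ge4$ and $L>\gamma_q$, every class satisfies*
$$\|u^\top(X-\mu_k)\|_{L_q(P_k)}\le L\,(u^\top\Sigma_ku)^{1/2}\qquad\text{for all }u\in\mathbb R^d.$$

The symbols $\lesssim$ and $\asymp$ hide constants depending only on $q,L,\pi_{\min},B$. Note that $C\le1/\pi_{\min}$. The *noise level* is
$$\eta=\max_i\,\min_j\sum_{k\ne i}T_{kj}\in[0,1).\tag{1}$$
It vanishes exactly when $T$ is a permutation matrix. It equals the usual noise rate for symmetric noise below $(C-1)/C$ and for pairflip noise below $1/2$.

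### 3.1 Linear Correction

Given $N$ examples and a class $i$, put
$$W_l=(T^{-1})_{\widetilde Y_l,i},\qquad \widehat\pi_i=\frac1N\sum_lW_l,\qquad \widehat P_if=\frac1{N\widehat\pi_i}\sum_lW_lf(X_l).\tag{2}$$
These weights satisfy $\mathbb E[W_l\mid Y_l=k]=\mathbf 1\{k=i\}$.

**Lemma 1.** *For each $i$, fix at most $2\cdot9^d$ bounded functions. Suppose that $n/3\le N\le n$ and that $n/d$ exceeds a sufficiently large constant. With probability at least $0.99$, for all $i$ and all these functions, $|\widehat\pi_i-\pi_i|\lesssim n^{-1/2}$ and*
$$|\widehat P_if-P_if|\lesssim\sqrt\delta\,\mathrm{sd}_i(f)+\delta\|f\|_\infty+\sqrt{\eta\delta}\,\max_{k\ne i}\mathrm{sd}_k(f)+\sqrt{\eta/n}\,\max_k|P_kf|.\tag{3}$$

The last term is free of $d$. A function may therefore be large on another class at little cost, provided it is nearly constant there.

**Remark 1.** PCSE as printed inverts a different matrix $M$, which is symmetric with off-diagonal entries $\pi_kT_{kj}+\pi_jT_{jk}$. Let $U=[\mu_1,\dots,\mu_C]$ and $\Lambda=\mathrm{diag}(\pi)$. The noisy centroid equals $U\Lambda T$, so the estimator based on [1, Eq. (14)] converges to $U\Lambda TM^{-1}\Lambda^{-1}$. This equals $U$ for all $U$ only if $M=T$.

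That equality forces $T$ to be symmetric and $(1-\pi_k-\pi_j)T_{kj}=0$ for $k\ne j$. Hence the consistency asserted in [1, Theorem 1] fails unless $T=I$ or the noise is binary and symmetric. Replacing $M$ by $T$, as in (2), repairs it. Our lower bounds apply to both versions.

### 3.2 Relative Errors and Spread

In the *own metric*, set $\Gamma_i=\Sigma_i$. In the *pooled metric*, which is the one used by the classifiers of [1], [2], set $\Gamma_i=\Sigma$. The errors are
$$\mathrm{Err}_1=\max_i\|\Gamma_i^{-1/2}(\widehat\mu_i-\mu_i)\|,\qquad \mathrm{Err}_2=\max_i\|\Gamma_i^{-1/2}\widehat\Gamma_i\Gamma_i^{-1/2}-I\|.$$

For either metric, let $\mathcal M(\Delta)$ consist of all $(P_1,\dots,P_C)$ that satisfy Assumption 2 and have *spread* at most $\Delta$, meaning that
$$\Sigma_k+(\mu_k-\mu_i)(\mu_k-\mu_i)^\top\preceq\Delta^2\,\Gamma_i\qquad\text{for all }i,k.\tag{4}$$
The spread is an affine-invariant counterpart of the radius $\overline X$. The value $\Delta=\infty$ imposes no restriction. Two critical values of the spread are
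$$r=\Big(\frac n{\eta d}\Big)^{1/(2q)},\qquad R=\Big(\frac n\eta\Big)^{1/(2q)}.\tag{5}$$
Thus $r^{-q}=\sqrt{\eta\delta}$ and $R^{-q}=\sqrt{\eta/n}$. If $\eta=0$, we set $r=R=\infty$ and omit all terms containing $\eta$.

## 4 The Proposed Estimator

The first half of the sample provides a rough center and shape for each class. Let $p=\frac12(1+L^2)^{-2}$. Call a pair $(c,A)$ with $A\succ0$ *admissible* for class $i$ if, whenever $u^\top Au=1$ and $t\in\mathbb R$,
$$\widehat P_i\{|u^\top(x-c)|>4/\sqrt p\}\le p/2\le\widehat P_i\{|u^\top x-t|>1/4\}.\tag{6}$$
Let $(c_i,A_i)$ be the first admissible pair in a fixed enumeration of the rational pairs.

**Lemma 2.** *If $n/d$ exceeds a sufficiently large constant, then with probability at least $0.99$ these pairs exist for all $i$ and satisfy*
$$\tfrac p{64}A_i\preceq\Sigma_i\preceq S_i\preceq\tfrac{64}pA_i,\qquad\text{where }S_i=P_i\big[(x-c_i)(x-c_i)^\top\big].\tag{7}$$

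The second half of the sample estimates moments one direction at a time. Fix $i$. Put $(A,\theta)=(A_i,r)$ in the own metric and $(A,\theta)=(\sum_kA_k,R)$ in the pooled metric. For $u$ with $u^\top Au=1$, define
$$m_k=u^\top(c_k-c_i),\qquad m=1+\max_k\big(|m_k|+(u^\top A_ku)^{1/2}\big).$$
The clipping level is $\rho=\delta^{-1/q}$ if $m\le\theta$, and $\rho=\delta^{-1/q}\wedge\theta$ otherwise. We replace $t$ and $t^2$ by
$$g_1(t)=\max\{-\rho,\,t\wedge\rho\},\qquad g_2(t)=\int_0^t2y\,\mathbf 1\{y\in G\}\,dy.\tag{8}$$
Here $G=[-\rho,\rho]$, with one exception. In the pooled metric with $m>r$, we take
$$G=\{y\in[-\rho,\rho]:\ y^2\le r^2(1+|y-m_k|)\text{ for all }k\ne i\}.\tag{9}$$
We then call $g_2$ *terraced*, because it is flat around the center of each distant class.

**Algorithm 1** (terraced estimation).

*Input:* the noisy sample, $T$, $q$, $L$ and the choice of metric.

1. Compute all pairs $(c_i,A_i)$ from the first half of the sample.
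2. For each $i$, take a $1/4$-net of $\{u:u^\top Au=1\}$, in the norm defined by $A$, with at most $9^d$ points.
3. For each $u$ in the net and $s=1,2$, compute $y_s(u)=\widehat P_i\,g_s(u^\top(x-c_i))$ from the second half.
4. Choose a vector $\widehat b$ minimizing $\max_u|u^\top\widehat b-y_1(u)|$ and a symmetric matrix $\widehat S$ minimizing $\max_u|u^\top\widehat Su-y_2(u)|$.

*Output:* $\widehat\mu_i=c_i+\widehat b$, $\ \widehat\Sigma_i=\widehat S-\widehat b\,\widehat b^\top$ and $\widehat\Sigma=\sum_i\widehat\pi_i\widehat\Sigma_i$. If a step is undefined, the output is arbitrary.

**Remark 2.** The square function has slope $2m_k$ at the center of class $k$, so it amplifies the fluctuations of that class in (3). The terraces reduce the effective slope to order $r$, at the price of a bias of order $r^{1-q}$. The two costs are equal, and for $q=4$ both are $(\eta d/n)^{3/8}$.

## 5 Theoretical Analyses

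### 5.1 Matching Error Bounds

For $s\in\{1,2\}$, define
$$\psi_s=\begin{cases}\sqrt{\dfrac dn}+(\Delta\wedge r)^s\sqrt{\dfrac{\eta d}n}&\text{(own metric)},\\[3mm] \sqrt{\dfrac dn}+(\Delta\wedge R)^s\sqrt{\dfrac\eta n}+(\Delta\wedge r)^{s-1}\sqrt{\dfrac{\eta d}n}&\text{(pooled metric)}.\end{cases}\tag{10}$$

**Theorem 1 (Lower bound).** *Let Assumptions 1 and 2 hold, with $n\ge d$ and $4\le\Delta\le\infty$. There is $c=c(q,L,\pi_{\min})>0$ such that, for either metric and $s\in\{1,2\}$, every estimator satisfies*
$$\sup_{\mathcal M(\Delta)}\Pr(\mathrm{Err}_s\ge c\,\psi_s)\ge1/4.$$
*The estimator may know $T$, $\pi$ and $\Delta$. For symmetric noise of rate below $(C-1)/C$, the pooled bound holds even under the restriction $\Sigma_1=\dots=\Sigma_C$.*

**Theorem 2 (Upper bound).** *Let Assumptions 1 and 2 hold. There is $K=K(q,L,\pi_{\min},B)$ with the following property. If $n\ge Kd$, then for either metric, every $4\le\Delta\le\infty$ and every member of $\mathcal M(\Delta)$, Algorithm 1 satisfies*
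$$\Pr(\mathrm{Err}_1\le K\psi_1\text{ and }\mathrm{Err}_2\le K\psi_2)\ge0.9.$$
*The algorithm uses neither $\pi$ nor $\Delta$.*

**Remark 3.** If $\|H-I\|\le1/2$, then $\|H^{-1}-I\|\le2\|H-I\|$. Also $\psi_2\le3\delta^{1/4}$. After adjusting constants, both theorems therefore hold for the relative error $\max_i\|\Gamma_i^{1/2}\widehat\Omega_i\Gamma_i^{1/2}-I\|$ of precision estimates $\widehat\Omega_i$. Taking $q=4$ and $\Delta=\infty$ gives Table 1.

**Remark 4.** Formula (10) shows how much of the radius factor in [1] can be removed. In the own metric, growth like $\Delta^s$ is necessary up to $\Delta=r$ and avoidable beyond it. In the pooled metric, only $\Delta^{s-1}$ multiplies the dimension-dependent noise term, and the two noise terms saturate at different points.

**Remark 5.** Let $q=4$ and $\Delta=\infty$. The pooled precision matrix keeps its clean-label rate exactly when $\eta\lesssim\min\{d^2/n,(d/n)^{1/3}\}$. For fixed $\eta>0$, a small relative error $\varepsilon$ requires
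$$n\asymp\varepsilon^{-4}+d\,\varepsilon^{-8/3}$$
examples, compared with $d\varepsilon^{-2}$ for clean labels.

### 5.2 Insufficiency of the Noisy Per-Class Statistics

Call an estimator *summary-based* if it sees the data only through the count, sample mean and sample second moment of each observed label. This covers NESC and PCSE, including the repaired version in Remark 1.

**Theorem 3.** *Suppose every column of $T$ has at least two positive entries. There is $K'=K'(T,\pi)$ such that the following holds for $n\ge K'$ and $D\ge K'\sqrt n$. Let $d=1$ and $P_k=\mathcal N(kD,\sigma^2)$. For every summary-based estimator $\widehat\sigma^2$, one of the two values $\sigma^2\in\{1,\,1+1/(2\sqrt C)\}$ gives*
$$\Pr\big(|\widehat\sigma^2-\sigma^2|\ge1/(4\sqrt C)\big)\ge1/4.$$

On the same instances, the error of Algorithm 1 tends to zero by Theorem 2. Uniform relative accuracy therefore requires more information about the individual examples than these summaries retain.

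## 6 Conclusion and Future Work

Under finite moment assumptions, label noise changes the minimax exponents for relative estimation of per-class statistics, even when the transition matrix is known. The rates obtained here are sharp in sample size, dimension, noise level and spread. We have not optimized the dependence on the number of classes, the priors or $B$. Algorithm 1 uses exponentially many directions, and we leave open whether its rates can be attained in polynomial time.

# Supplementary Material

## A Proof of Lemma 1

Fix $i$ and let $w=T^{-1}e_i$, so that $W=w_{\widetilde Y}$ and $\|w\|_1\le B$. By (1), some column of $T$ has the form $Te_j=T_{ij}e_i+z$ with $z_i=0$ and $\|z\|_1\le\eta$. Hence
$$e_j=T_{ij}w+T^{-1}z,\qquad\|T^{-1}z\|_1\le B\eta.$$
If $B\eta\le1/2$, this gives $T_{ij}\ge1/(2B)$, and then $|w_{j'}|\le2B^2\eta$ for all $j'\ne j$. If $B\eta>1/2$, the same bound follows from $|w_{j'}|\le B$. Since $B\ge1$, we obtain
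$$\mathbb E[W^2\mid Y=k]\le T_{kj}B^2+2B^3\eta\le3B^3\eta\qquad(k\ne i).\tag{11}$$

Now write
$$\widehat\pi_i(\widehat P_if-P_if)=\frac1N\sum_lW_l\big(f(X_l)-P_{Y_l}f\big)+\sum_{k\ne i}(P_kf-P_if)\,\frac1N\sum_lW_l\mathbf 1\{Y_l=k\}.$$

Given $Y$, the variables $W$ and $X$ are independent. The summands of the first average are therefore centered, bounded by $2B\|f\|_\infty$, and of variance at most
$$B^2\mathrm{sd}_i(f)^2+3B^3\eta\max_{k\ne i}\mathrm{sd}_k(f)^2.$$
Bernstein's inequality and a union bound over $2C\cdot9^d$ functions give the first three terms of (3).

The remaining averages do not depend on $f$. Each is centered and has variance at most $3B^3\eta/N$ by (11). Chebyshev's inequality gives the last term of (3). It also gives $|\widehat\pi_i-\pi_i|\lesssim n^{-1/2}$, so that $\widehat\pi_i\ge\pi_{\min}/2$. Large enough constants make the total failure probability at most $0.01$. ∎

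## B Proof of Lemma 2

For a class of sets of VC dimension $V$, the expected uniform deviation of the empirical measure is $O(\sqrt{V/N})$ [12, Section 8.3]. Apply this to the events $\{X\in H,\widetilde Y=j\}$, where $H$ is a halfspace or all of $\mathbb R^d$. Each set in (6) is a disjoint union of two halfspaces. For large $n/d$, with probability at least $0.99$, every $\widehat P_i$ is therefore within $p/4$ of $P_i$ on all such sets. We work on this event.

Let $Z=u^\top X$ under $P_i$. Assumption 2 gives, for every $t$,
$$\|Z-t\|_{L_q}\le L\,\mathrm{sd}(Z)+|\mathbb EZ-t|\le\sqrt{1+L^2}\,\|Z-t\|_{L_2}.\tag{12}$$
The Paley–Zygmund inequality applied to $(Z-t)^2$ then yields
$$P_i\{|Z-t|>\tfrac12\|Z-t\|_{L_2}\}\ge p.\tag{13}$$

*Existence.* Take a rational pair with $\Sigma_i/2\preceq A\preceq2\Sigma_i$ and $\|\Sigma_i^{-1/2}(c-\mu_i)\|\le1$. If $u^\top Au=1$, then $\mathrm{Var}(Z)\ge1/2$ and $\mathbb E(Z-u^\top c)^2\le4$. By Markov's inequality, the first set in (6) has probability at most $p/4$. By (13), the second has probability at least $p$. So the pair is admissible.

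*Accuracy.* Let $(c_i,A_i)$ be admissible and $u^\top A_iu=1$. The first set in (6) has probability at most $3p/4$, so (13) forces $u^\top S_iu\le64/p$. The second set, with $t=u^\top\mu_i$, has probability at least $p/4$. Chebyshev's inequality then forces $u^\top\Sigma_iu\ge p/64$. Finally, $\Sigma_i\preceq S_i$ always holds. ∎

## C Proof of Theorem 1

**Step 1: Reduction to testing.** Let $\mathcal V$ be a maximal $1/16$-separated subset of the ball with center $\frac34e_1$ and radius $\frac14$. Comparing volumes gives $|\mathcal V|\ge4^d$. Every $v\in\mathcal V$ has $\|v\|\le1$ and $e_1^\top v\ge1/2$.

We use two standard facts [13, Chapter 15].

- Suppose that laws of one observation, indexed by $\mathcal V$, have KL divergence at most $d/(10n)$ from a common reference. By Fano's inequality, every test based on $n$ observations has average error at least $1-(d/10+\log2)/(d\log4)>1/4$.
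- If two laws have KL divergence at most $1/(10n)$, Pinsker's inequality shows that every test between them has average error above $1/4$.

In each family below, all $\Gamma_k\succeq I$, and $\Gamma_i\preceq2I$ for the class $i$ under consideration. It therefore suffices to separate the values of $\mu_i$ or $\Gamma_i$ in Euclidean or spectral norm. Since $\psi_s$ has at most three terms, each term can be treated separately. We will use
$$\|zz^\top-z'z'^\top\|\ge\tfrac12\|z+z'\|\,\|z-z'\|.\tag{14}$$
Indeed, with $x=z+z'$ and $y=z-z'$, the matrix equals $\frac12(xy^\top+yx^\top)$, whose norm is $\frac12(|x^\top y|+\|x\|\|y\|)$.

Throughout, $a>0$ is a sufficiently small constant depending on $q,L,\pi_{\min}$. No constant in this proof depends on $B$.

**Step 2: The term $\sqrt\delta$.** Give every class the law $\mathcal N(\tau v,I+\tau vv^\top)$, where $\tau=a\sqrt\delta$ and $v\in\mathcal V$. This model lies in $\mathcal M(\Delta)$ and has equal covariances. Its KL divergence from the model with all classes $\mathcal N(0,I)$ is at most $\tau^2$. The means are separated by a constant multiple of $\tau$, and so are the covariances, by (14). This proves the first term. From now on let $\eta>0$.

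**Step 3: Three families.** Let $i$ attain the maximum in (1). Then
$$\beta_j:=\sum_{k\ne i}\pi_kT_{kj}\ge\pi_{\min}\eta\qquad\text{for every }j.\tag{15}$$
Give all classes $k\ne i$ the law $\nu$, and set
$$P_i=(1-\varepsilon)\mathcal N(0,I)+\varepsilon\nu_v,$$
with the following choices. The *reference* model is obtained by replacing $\varepsilon$ with $0$.

| Family | $\nu$ | $\nu_v$ | $\varepsilon$ | $h$ |
|---|---|---|---|---|
| I (own) | $\mathcal N(0,h^2I)$ | $\mathcal N(hv,h^2I)$ | $ar^{-q}$ | $(\Delta/4)\wedge r$ |
| II (pooled) | $\mathcal N(he_1,I)$ | $\mathcal N(he_1+v,I)$ | $ar^{-q}$ | $(\Delta/4)\wedge r$ |
| III (pooled) | $\mathcal N(he_1,I)$ | $\mathcal N(he_1,I)$ | $aR^{-q}$ | $(\Delta/4)\wedge R$ |

Families I and II are indexed by $v\in\mathcal V$. Family III consists of the listed model and its reference.

**Step 4: Membership.** In every case $h\ge1$ and $\varepsilon h^q\le a$. Also $\nu_v=\mathcal N(z,\omega^2I)$ with $\|z\|\le2h$ and $1\le\omega\le h$. Therefore
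$$\mu_i=\varepsilon z,\qquad\Sigma_i=(1-\varepsilon+\varepsilon\omega^2)I+\varepsilon(1-\varepsilon)zz^\top,\tag{16}$$
and $I\preceq\Sigma_i\preceq(1+5a)I\preceq2I$. For a unit vector $u$,
$$\|u^\top(X-\mu_i)\|_{L_q(P_i)}\le\big(\gamma_q^q+a(2+\gamma_q)^q\big)^{1/q}+2a\le L,$$
because $L>\gamma_q$ and $a$ is small. Thus Assumption 2 holds.

All covariances lie between $I$ and $2h^2I$, and any two means are within $3h$ of each other. The spread is therefore at most $4h\le\Delta$. In Families II and III we also have $\Sigma\preceq2I$.

**Step 5: Divergence.** Identify laws with their densities, and let $\varphi$ be the density of $\mathcal N(0,I)$. The reference density of $(X,\widetilde Y)$ at label $j$ is $\pi_iT_{ij}\varphi+\beta_j\nu$. We have $(\nu_v-\varphi)^2\le\nu_v^2+\varphi^2$, and a Gaussian integral gives $\int\nu_v^2/\nu\le e$. By (15),
$$\mathrm{KL}\le\chi^2=\sum_j\int\frac{(\varepsilon\pi_iT_{ij})^2(\nu_v-\varphi)^2}{\pi_iT_{ij}\varphi+\beta_j\nu}\le\varepsilon^2\sum_j\Big(\frac{e(\pi_iT_{ij})^2}{\beta_j}+\pi_iT_{ij}\Big)\le\frac{4\varepsilon^2}{\pi_{\min}\eta}.$$
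For small $a$, this is at most $d/(10n)$ in Families I and II, and at most $1/(10n)$ in Family III.

**Step 6: Separation.** By (14) and (16), the means ($s=1$) and covariances ($s=2$) of class $i$ are separated by constant multiples of

- $\varepsilon h^s\asymp(\Delta\wedge r)^s\sqrt{\eta\delta}$ in Family I;
- $\varepsilon h^{s-1}\asymp(\Delta\wedge r)^{s-1}\sqrt{\eta\delta}$ in Family II, where $\|z+z'\|\ge2h$ and $\|z-z'\|\ge1/16$;
- $\varepsilon h^s\asymp(\Delta\wedge R)^s\sqrt{\eta/n}$ in Family III.

The pooled covariance changes by $\pi_i$ times the change in $\Sigma_i$. Step 1 now gives all remaining terms of (10).

**Step 7: Equal covariances.** For symmetric noise, modify Families II and III by giving every class $k\ne i$ the law
$$(1-\varepsilon)\mathcal N(he_1,I)+\varepsilon\mathcal N(-v,I),$$
with $v=0$ in Family III. This is the image of $P_i$ under $x\mapsto he_1-x$, so all covariances equal $\Sigma_i$. Membership, the reference model and the separation of $\mu_i$ and $\Sigma_i$ are unchanged.

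Every entry of $T$ is at least $\eta/(C-1)$. Let $\varphi_z$ be the density of $\mathcal N(z,I)$. At each label, the reference density is at least a constant multiple of $\eta(\varphi_0+\varphi_{he_1})$. The perturbation has absolute value at most
$$\varepsilon(\varphi_0+\varphi_{-v}+\varphi_{he_1}+\varphi_{he_1+v}).$$
Since $\int\varphi_{z\pm v}^2/\varphi_z\le e$, we again get $\chi^2\lesssim\varepsilon^2/\eta$. Decreasing $a$ completes the proof. ∎

## D Proof of Theorem 2

Condition on a first half for which (7) holds. Then $A$ and $\Gamma_i$ are within constant factors in the positive semidefinite order. Apply Lemma 1 to the second half and to the functions in Algorithm 1. The two events hold together with probability at least $0.98$.

Fix $i$ and a net direction $u$. Put $t=u^\top(x-c_i)$ and $f=g_s(t)$. By (7) and (12),
$$\|t-m_k\|_{L_q(P_k)}\lesssim(u^\top A_ku)^{1/2}\qquad\text{for every }k.\tag{17}$$
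In particular, $P_i|t|^q\lesssim1$ and $\|t\|_{L_q(P_k)}\lesssim m$.

By (7), both $u^\top A_ku$ and $(u^\top(c_k-\mu_k))^2$ are $\lesssim u^\top\Sigma_ku$. Together with (4), this gives $m\lesssim\Delta$. Finally, (8) gives
$$|f|\le(|t|\wedge\rho)^s.\tag{18}$$

**Step 1: Bias.** Clipping contributes at most
$$P_i\big[|t|^s\mathbf 1\{|t|>\rho\}\big]\lesssim\rho^{s-q}\le\delta^{1-s/q}+\theta^{s-q}\mathbf 1\{m>\theta\}\le\sqrt\delta+(m\wedge\theta)^s\theta^{-q}\lesssim\psi_s.$$
Here we used $q\ge4$ and (5).

Suppose that $g_2$ is terraced, so that $m>r$. If $|y|\le|t|\wedge\rho$ and $y\notin G$, then (9) shows that $|y|>r$ and that $|y-m_k|<t^2/r^2$ for some $k$. Such points $y$ form a set of length at most $2Ct^2/r^2$, which is empty when $|t|\le r$. Hence
$$0\le(t^2\wedge\rho^2)-g_2(t)\le4C|t|^3r^{-2}\mathbf 1\{|t|>r\}\le4C|t|^qr^{1-q}.$$
The additional bias is thus $\lesssim r^{1-q}=(m\wedge r)\sqrt{\eta\delta}\lesssim\psi_2$.

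**Step 2: Fluctuation.** By (18), $\mathrm{sd}_i(f)\lesssim1$ and $\delta\|f\|_\infty\le\delta^{1-s/q}\le\sqrt\delta$. This bounds the first two terms of (3). Moreover,
$$\|f\|_{L_2(P_k)}\lesssim(m\wedge\theta)^s\qquad\text{for every }k.\tag{19}$$
For $m\le\theta$ this follows from $\|t\|_{L_4(P_k)}\lesssim m$, and for $m>\theta$ it follows from $\rho\le\theta$.

In the own metric, (19) bounds the last two terms of (3) by a constant multiple of $(m\wedge r)^s\sqrt{\eta\delta}$, as required.

In the pooled metric, (19) bounds the last term by a constant multiple of $(m\wedge R)^s\sqrt{\eta/n}$. It remains to prove that
$$\mathrm{sd}_k(f)\lesssim(m\wedge r)^{s-1}\qquad(k\ne i).\tag{20}$$
Let $\xi=|t-m_k|$. Since $A_k\preceq A$, (17) gives $P_k\xi^4\lesssim1$. We have
$$|g_s(t)-g_s(m_k)|\le\begin{cases}\xi,&s=1,\\ \xi(\xi+2m),&s=2,\ m\le r,\\ 2r\,\xi\sqrt{1+\xi},&s=2,\ m>r.\end{cases}$$
The last case holds because, by (9), every $y\in G$ between $m_k$ and $t$ satisfies $|y|\le r\sqrt{1+\xi}$. Taking $L_2(P_k)$ norms proves (20).

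**Step 3: From directions to matrices.** Let $b=\mu_i-c_i$. Steps 1 and 2 show that, throughout the net,
$$|y_1(u)-u^\top b|\lesssim\psi_1,\qquad|y_2(u)-u^\top S_iu|\lesssim\psi_2.$$
By their minimizing property, $\widehat b$ and $\widehat S$ differ from $b$ and $S_i$ on the net by at most twice these errors. A $1/4$-net determines the norm of a vector or a symmetric matrix within a factor of two [12, Section 4.4]. Therefore
$$\|A^{-1/2}(\widehat b-b)\|\lesssim\psi_1,\qquad\|A^{-1/2}(\widehat S-S_i)A^{-1/2}\|\lesssim\psi_2.$$

Now $\Sigma_i=S_i-bb^\top$, $\|A^{-1/2}b\|\lesssim1$ and $\psi_1\le\psi_2\le3$. It follows that
$$\|A^{-1/2}(\widehat\Sigma_i-\Sigma_i)A^{-1/2}\|\lesssim\psi_2.$$
In the pooled metric, summing with the weights $\widehat\pi_i$ adds an error $\lesssim n^{-1/2}\le\psi_2$. Replacing $A$ by the comparable matrix $\Gamma_i$ completes the proof. ∎

## E Proof of Theorem 3

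Condition on all true and observed labels, whose law does not depend on $\sigma$. Let $c_0=\frac12\min\{\pi_kT_{kj}:T_{kj}>0\}$. For large $n$, with probability at least $7/8$, each observed label is carried by at least $c_0n$ examples from each of two different classes. Fix such a configuration.

Consider one observed label, carried by $N$ examples. Their features form the vector $x=Dy+\sigma z\in\mathbb R^N$, where $y$ lists the true labels and $z$ is standard normal. Let $\Pi$ be the projection orthogonal to the all-ones vector, and put $\lambda=D\|\Pi y\|$. Pairing examples from two different classes gives $\|\Pi y\|^2\ge c_0n/2$. Hence $\lambda\ge K'n\sqrt{c_0/2}$.

The sample mean and second moment are functions of $\sqrt N\,\bar x$ and $\|\Pi x\|^2$. The first of these is normal, with variance $\sigma^2$ and a mean that does not depend on $\sigma$. By rotational invariance,
$$\|\Pi x\|^2=Z^2+\sigma^2V,\qquad Z\sim\mathcal N(\lambda,\sigma^2),\quad V\sim\chi^2_{N-2},$$
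where $\bar x$, $Z$ and $V$ are independent.

We claim that deleting $\sigma^2V$ barely changes this law. Let $\varphi$ be the standard normal density, and note that $1\le\sigma^2\le2$. On the event $Z\ge\lambda/2$, the variable $Z^2$ has subprobability density
$$w\mapsto\varphi\Big(\frac{\sqrt w-\lambda}\sigma\Big)\cdot\frac{\mathbf 1\{w\ge\lambda^2/4\}}{2\sigma\sqrt w}.$$
The two factors are unimodal and bounded by $1$ and $1/\lambda$, respectively. Their product is therefore a function of variation at most $4/\lambda$, and shifting it by $b\ge0$ changes it by at most $4b/\lambda$ in $L_1$.

Also $\Pr(Z<\lambda/2)\le8/\lambda^2$ and $\mathbb E\sigma^2V\le2n$. Averaging over $b=\sigma^2V$ gives
$$\mathrm{TV}(Z^2+\sigma^2V,\ Z^2)\le4n/\lambda+8/\lambda^2.$$
For large $K'$, the sum of these errors over the $C$ labels and the two values of $\sigma$ is at most $1/8$.

After the deletion, all summaries are functions of $2C$ independent normal variables with fixed means and variance $\sigma^2$. Put $\kappa=1/(2\sqrt C)$. The KL divergence between the joint laws of these variables for $\sigma^2=1+\kappa$ and $\sigma^2=1$ is
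$$C\big(\kappa-\log(1+\kappa)\big)\le C\kappa^2/2=1/8.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Adding the deletion error and the probability of an exceptional label configuration, the two laws of the summaries are within $1/4+1/8+1/8=1/2$ in total variation. Under one of them, any summary-based estimator must therefore err by at least $\kappa/2$ with probability at least $1/4$. ∎
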